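# Debugging a DAG Simply

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angluin showed that a directed acyclic graph with $d$ incorrect or missing edges can be made transitively equivalent to an unknown target in polynomial time, using $d+1$ equivalence queries and $O(d\log|V|)$ requests for hints. She suspected that her search for missing edges had a version that was easier to analyze. We give one. Her two interleaved searches among nodes become a single binary search in a partial order on pairs of nodes, governed by one invariant. The result is a short, self-contained proof of the full theorem.

## 1 Introduction

The main theorem of Angluin's report [1, Theorem 3] says that a directed acyclic graph (DAG) can be debugged with logarithmically many queries per error. It is an early result of the kind now studied as theory revision with queries [4]. The difficulty lies in a recursive procedure, *Find-Missing*, which searches from both ends of a missing path and deletes edges as it goes. Its analysis carries twelve correctness conditions through eight steps, with a lemma for each step. Angluin remarks in [1, Section 7] that she expected a cleaner procedure to exist but had not found one. We know of no other proof of the theorem.

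Here we replace *Find-Missing* by a three-step procedure that is not recursive and does not change the graph. The new ingredient is the order on pairs in Section 4.2. From [1] we keep the binary search for an incorrect edge, the idea of querying a "critical" element, and the idea that a hint which splits a missing path in two is paid for by an additional missing edge. Related halving rules appear in Shapiro's divide-and-query debugger [5], in binary search in graphs [3], and in the bisection of version histories [2]. No result of these works is assumed below.

We write $x\rightsquigarrow y$ in $G$ when $G$ has a directed path, possibly of length zero, from $x$ to $y$. Graphs on the same nodes are *transitively equivalent* when they have the same relation $\rightsquigarrow$. All our graphs have the node set $V$, and we put $n=|V|$ and $\ell=\lceil\log_2 n\rceil$.

## 2 Formulation of the problem

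We are given a DAG $G_0$ and must produce a DAG transitively equivalent to a hidden DAG $G_*$. Call an ordered pair of nodes $(x,y)$ *true* if $x\rightsquigarrow y$ in $G_*$, and *false* otherwise. Two queries are available.

1. An *equivalence query* proposes a DAG $G$. The reply is "yes" if $G$ is transitively equivalent to $G_*$. If not, it is a *counterexample*: a pair joined by a path in exactly one of the two graphs.

2. A *request for a hint* proposes a pair $(x,y)$ of distinct nodes. The reply is "no path" if the pair is false, and "edge" if it is an edge of $G_*$. In the remaining case it is a *hint*: a node $z\notin\{x,y\}$ such that $(x,z)$ and $(z,y)$ are true.

Counterexamples and hints may be chosen by an adversary. To *test* a pair is to find out whether it is true. This takes one request for a hint, or none if the two nodes coincide.

## 3 The debugging algorithm

### 3.1 Incorrect and missing edges

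We count errors as in [1]. An edge is *incorrect* if it is a false pair. Let $C(G_0)$ be $G_0$ without its incorrect edges. An edge $(x,y)$ of $G_*$ is *missing* if $x\not\rightsquigarrow y$ in $C(G_0)$. Let $i$ be the number of incorrect edges of $G_0$, let $m$ be the number of missing edges, and put
$$d(G_0)=i+m.$$

The algorithm keeps a *current graph* $G$, which can be wrong about a pair $(x,y)$ in two ways. The pair is *spurious* if it is false but $x\rightsquigarrow y$ in $G$. It is a *gap* if it is true but $x\not\rightsquigarrow y$ in $G$. The two nodes of a gap are distinct, and a gap remains a gap when edges are deleted from $G$.

### 3.2 Description of subprocedures

**The procedure *Remove-Incorrect*$(x,y)$**

Given a spurious pair, take a simple path from $x$ to $y$ in $G$ and cut it at a middle node. By transitivity, the ends of at least one half form a false pair, and one test identifies such a half. Repeat on that half until a single edge is left. This edge is incorrect; delete it from $G$. The procedure takes polynomial time and at most $\ell$ requests, whether or not $G$ is acyclic.

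**The procedure *Narrow*$(x,y)$**

This procedure requires that $G$ be a DAG and $(x,y)$ a gap. It leaves $G$ unchanged, takes polynomial time and at most $2\ell+3$ requests, and returns one of the following:

- (A) a spurious pair;
- (B) a gap $(u,v)$ that is an edge of $G_*$;
- (C) two gaps $(u,z)$ and $(z,v)$.

In cases (B) and (C), the pairs $(x,u)$ and $(v,y)$ are true. Section 4 gives the procedure and proves these claims.

### 3.3 The main procedure

**The procedure *Debug*$(G_0)$**

1. Set $G=G_0$.
2. Propose $G$ in an equivalence query, and halt with output $G$ on a "yes". If the counterexample is spurious, apply *Remove-Incorrect* to it and repeat this step. Otherwise it is a gap; make it the sole entry, unmarked, of a list $L$.
3. While $L$ has an unmarked entry, call *Narrow* on that entry and act on the result.
   - (A) Apply *Remove-Incorrect* to the spurious pair.
   - (B) Replace the entry by $(u,v)$, marked.
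   - (C) Replace the entry by $(u,z),(z,v)$, in this order and unmarked.
4. Add the entries of $L$ to $G$ as edges. While some entry $(u,v)$ has $v\rightsquigarrow u$ in $G$, call *Remove-Incorrect*$(v,u)$. Then go to step 2.

**Theorem 1** *For any DAGs $G_0$ and $G_*$ on $V$ and any legal replies, Debug proposes only DAGs and outputs a DAG transitively equivalent to $G_*$. It takes time polynomial in $n$ and uses at most $d(G_0)+1$ equivalence queries and at most $(4\lceil\log_2 n\rceil+6)\,d(G_0)$ requests for hints.*

Call the work done on one counterexample a *round*. We first show that a round which begins with a DAG terminates, deletes or adds an edge, and ends with a DAG. This is immediate for a spurious counterexample, so consider a gap.

Step 3 changes $G$ only by deletions. By the specification of *Narrow*, throughout this step the entries $(x_1,y_1),\dots,(x_k,y_k)$ of $L$ are gaps satisfying
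$$x_1\rightsquigarrow y_1\rightsquigarrow x_2\rightsquigarrow y_2\rightsquigarrow\cdots\rightsquigarrow x_k\rightsquigarrow y_k\quad\text{in }G_*.$$
Since $x_j\ne y_j$ and $G_*$ is acyclic, the nodes $x_j$ are distinct, so $k\le n$. Each result (A) deletes an edge, each (B) marks an entry, and each (C) lengthens the list. Hence step 3 terminates. The list then consists of $k\ge1$ distinct edges of $G_*$, all of them gaps, obtained from exactly $k$ results (B) and $k-1$ results (C).

In step 4, the reverse of an edge of $G_*$ is false, so each call receives a spurious pair and deletes an edge. When the loop ends, no cycle passes through an entry of $L$. All other edges belong to the DAG with which the round began, so $G$ is again a DAG.

Now we count. Only incorrect edges are deleted, and only edges of $G_*$ are added. Thus there are at most $i$ deletions, and $G$ always contains $C(G_0)$ and all previously added edges. An edge is a gap just before the step that adds it, so it is missing and has not been added before. Thus there are at most $m$ additions. It follows that after at most $i+m$ rounds the equivalence query is answered "yes".

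Each result (A) leads to a deletion, and a round that adds $k$ edges makes $2k-1$ other calls to *Narrow*. So *Narrow* is called at most $i+2m$ times and *Remove-Incorrect* at most $i$ times. The number of requests is at most
$$(i+2m)(2\ell+3)+i\ell\le(4\ell+6)(i+m).$$
Since $i,m\le n^2$, the total time is polynomial in $n$. Q.E.D.

## 4 The *Narrow* procedure

### 4.1 Some motivation

A single new edge $(u,v)$ would close the gap $(x,y)$ exactly when $x\rightsquigarrow u$ and $v\rightsquigarrow y$ in $G$. Searching for $u$ and $v$ separately is awkward. The reply "no path" to $(u,v)$ does not say which node was badly chosen, and a hint may help at whichever end the adversary likes.

Both difficulties disappear if we count candidate *pairs*. Provided the edges of $G$ are correct, "no path" rules out every pair nested inside $(u,v)$. A hint that helps at either end supplies a true pair nested strictly inside $(u,v)$, and we can confine the search to the pairs nested inside that one. We choose $(u,v)$ so that either reply halves the candidates.

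### 4.2 An order on pairs

Define
$$(u,v)\preceq(x,y)\quad\text{if and only if}\quad x\rightsquigarrow u\text{ and }v\rightsquigarrow y\text{ in }G.$$
Because $G$ is acyclic, this is a partial order on $V\times V$. For a pair $p$, let $D(p)=\{r:r\preceq p\}$. Given a set $S$ of pairs, call $p$ *heavy* if $p\in S$ and $|S\cap D(p)|>|S|/2$. Minimal heavy pairs play the part of Angluin's critical nodes.

### 4.3 Detailed description of *Narrow*

**The procedure *Narrow*$(x,y)$**

1. Set $q=(x,y)$ and $S=D(q)$. No pair is yet *rejected*.
2. Choose a $\preceq$-minimal heavy pair $p=(u,v)$ and request a hint for it.
   - (a) If the reply is "no path", reject $p$ and set $S=S-D(p)$.
   - (b) If the reply is a hint $z$ and one of $(u,z)$, $(z,v)$ lies in $D(p)$, let $q$ be that pair and set $S=S\cap D(q)$.
   - (c) In any other case, test $(x,u)$ and $(v,y)$. If one is false, return it. If both are true, return $(u,v)$ when the reply was "edge", and $(u,z),(z,v)$ when it was a hint $z$.
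3. If $q\in S$, go to step 2. Otherwise write $q=(s,t)$ and find a rejected pair $(a,b)\succeq q$. Test $(a,s)$ and $(t,b)$, and return one that is false.

### 4.4 Analysis of *Narrow*

**Lemma 2** *If $G$ is a DAG and $(x,y)$ is a gap, then Narrow$(x,y)$ meets the specification in Section 3.2.*

No pair in $D(x,y)$ is joined by a path in $G$, since that would give $x\rightsquigarrow y$ in $G$. So each such pair has distinct nodes, and is a gap if it is true.

Whenever step 2 or step 3 begins,
$$q\text{ is a true pair in }D(x,y),\quad\text{and}\quad S=D(q)-\bigcup_{r\text{ rejected}}D(r).\tag{$*$}$$
Step 1 establishes this and case (a) preserves it. In case (b) the new $q$ is true by the definition of a hint. Also $q_{\rm new}\prec p\preceq q_{\rm old}$, where the first inequality is strict because $z\notin\{u,v\}$. Hence $D(q_{\rm new})\subseteq D(q_{\rm old})$, and $(*)$ is preserved.

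*The cost.* Step 2 is entered only with $q\in S\subseteq D(q)$. Then $q$ is heavy, so a minimal heavy pair $p$ exists. If control comes back to step 2, the size of $S$ has been at least halved. In case (a) this is because $p$ was heavy. In case (b) it is because the new $q$ belonged to $S$ and lay strictly below $p$, and so was not heavy. Since $|S|\le n^2$ initially, step 2 is executed at most $2\ell+1$ times. The final tests add at most two requests. Each step takes polynomial time, as there are only $n^2$ pairs and $\preceq$ can be read from the transitive closure of $G$.

*A return from step 2(c).* Since $p\preceq(x,y)$, both $(x,u)$ and $(v,y)$ are joined by paths in $G$, so a false one is a result (A). Suppose both are true. The reply "edge" gives a result (B). If the reply was a hint $z$, then $(u,z)$ and $(z,v)$ are true, and the failure of case (b) says precisely that $z\not\rightsquigarrow v$ and $u\not\rightsquigarrow z$ in $G$. This is a result (C).

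*A return from step 3.* Here $q\notin S$, so by $(*)$ there is a rejected pair $(a,b)\succeq q=(s,t)$. Since $(s,t)$ is true and $(a,b)$ is false, one of $(a,s)$ and $(t,b)$ is false. Both are joined by paths in $G$, so the pair returned is a result (A). Q.E.D.

This completes the proof of Theorem 1.

## 5 Comments

Much of the analysis in [1] keeps two shrinking subgraphs consistent with each other, with $G$, and with $G_*$. *Narrow* trusts $G$ for the whole search and tests two of its paths at the end. If that trust was misplaced, only $O(\log n)$ requests are lost, and an incorrect edge pays for them. Earlier progress is kept in the list $L$, which deletions cannot invalidate.

Angluin also gives a separate lower bound [1, Section 6], which we neither use nor reprove. It shows that, for fixed $0<\epsilon<1$, order $\log n$ queries per error are needed in the worst case on graphs with $O(n^{2-\epsilon})$ edges. Our argument uses acyclicity both for the order $\preceq$ and for the list $L$, so it does not settle her question about graphs with cycles.
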